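\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Classification for general normal mixtures:\\ Phi-divergence thresholds and the minimax regret rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textbf{Summary:} We study classification from $m\le n$ labelled observations of $n$ independent normal features with known variance, whose mean contrasts are drawn from an arbitrary unknown distribution. The benchmark is the Bayes rule that knows this distribution. We prove that the minimax excess error probability has the exact order $\min\{1,(\log n)^{3/4}m^{-1/2}\}$. Hence the Bayes error can be attained asymptotically, uniformly over all signal distributions, if and only if $m/(\log n)^{3/2}\to\infty$. We also determine which Phi-divergence statistics are suitable for selecting features. If the standardized contrasts are $O(\sqrt{\log n})$ and $m/\log n\to\infty$, every index $s\le1$ reaches the classification boundary up to a logarithmic factor. Every index $s>1$ fails already in a two-point model. On a part of the boundary of that model no threshold classifier beats guessing, while our classifier attains the Bayes error.
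\end{abstract}

\section{Introduction}\label{sec:intro}
In genomics and similar fields, detecting rare and weak signals is usually only a first step. One then wants to use the signals, for instance to diagnose a new patient, although neither their frequency nor their strengths are known. This paper determines how much accuracy is lost through this lack of knowledge.

Let $\theta=(\theta_1,\dots,\theta_n)$ have i.i.d.\ coordinates with distribution $G$. Given $\theta$, we observe independent training vectors $W_i\sim N(Y_i\theta/\sqrt m,I_n)$, $i\le m$, with fixed known labels $Y_i\in\{-1,1\}$. We also observe a new vector $X$, whose hidden label $Y$ is uniform on $\{-1,1\}$ and independent of $\theta$ and the training data. The vector $Z=m^{-1/2}\sum_iY_iW_i$ is sufficient for the training data, so the model is
\begin{align}\label{eq:model}
Z\sim N(\theta,I_n),\qquad X\sim N(Y\theta/\sqrt m,I_n),\qquad\text{independent given }(\theta,Y).
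\end{align}
For $G=(1-\varepsilon)\delta_0+\varepsilon H$ the $Z_j$ are a sample from the mixture $(1-\varepsilon)N(0,1)+\varepsilon H*N(0,1)$ of the detection problem. A classifier $\psi$ is a possibly randomized function of $(Z,X)$. Write $R_G(\psi)=\mathbb P(\psi\ne Y)$, and let $R_G^*=\inf_\psi R_G(\psi)$ be the error of the likelihood ratio rule, which needs $G$. Our main object is the minimax regret
\begin{align*}
\mathcal R(n,m)=\inf_\psi\sup_G\,\{R_G(\psi)-R_G^*\},
\end{align*}
where the supremum is over \emph{all} probability measures on $\R$. We assume $1\le m\le n$ throughout. Limits refer to $n\to\infty$, and $m$ and $G$ may depend on $n$.

Most earlier work concerns the two-point model
\begin{align}\label{eq:two}
G=(1-\varepsilon_n)\delta_0+\varepsilon_n\delta_{\tau_n},\qquad \tau_n=\sqrt{2r\log n},
\end{align}
with $\varepsilon_n=n^{-\beta}$. Its detection boundary $r=\rho(\beta)$ equals $\beta-1/2$ for $\beta\in(1/2,3/4]$ and $(1-\sqrt{1-\beta})^2$ for $\beta\in(3/4,1)$, see Ingster \cite{Ingster}. It is attained by higher criticism \cite{DJ04} and by the Phi-divergence tests of Jager and Wellner \cite{JW}. For $m=n^\gamma$ the classification boundary is $r=(1-\gamma)\rho(\beta/(1-\gamma))$, and it is attained by selecting features with a higher criticism threshold, see \cite{DJ08,DJ09,FJY,IPT,Jin09}. A multiclass version was studied recently in \cite{MK}.

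Building on Cai and Wu \cite{CW} and on \cite{DiJa}, Ditzhaus \cite{Di} proved that the Phi-divergence tests of all indices $s\in\R$ attain the detection boundary for broad classes of mixtures. He also showed for several models that they are powerless on the boundary itself, unlike the likelihood ratio test, and he proposed to use the family for feature selection and classification. This raises two questions. Do all indices remain optimal for classification? And can any procedure that does not know the signals match the likelihood ratio rule, boundary cases included? Our answers are as follows.
\begin{enumerate}[(i)]
\item The regret $\mathcal R(n,m)$ has the exact order $\min\{1,(\log n)^{3/4}m^{-1/2}\}$. If $\log n=o(m^{2/3})$, one classifier attains the Bayes error uniformly in $G$, without sparsity or moment conditions. If $\log n/m^{2/3}\to\infty$, then for every classifier there are sparse mixtures under which it is asymptotically no better than guessing, although the Bayes error tends to $0$.
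\item If $G$ is supported on an interval $[-K\sqrt{\log n},K\sqrt{\log n}]$ and $m/\log n\to\infty$, the thresholds with $s\le1$ reach the classification boundary up to a logarithmic factor. No index $s>1$ does so, even under \eqref{eq:two}.
\item On the linear part of the boundary for \eqref{eq:two}, with $\varepsilon_n$ calibrated by a logarithmic factor, every threshold classifier is powerless, but the classifier from (i) attains the Bayes error.
\end{enumerate}

Our classifier is an empirical Bayes rule. Such rules were proposed for classification in \cite{DZ,Efron,GP}. The closest general guarantees concern the total squared-error regret in estimating $\theta$. For light-tailed $G$, Jiang and Zhang \cite{JZ} bound it by a multiple of $(\log n)^5$. Using such a bound for classification requires $m$ to dominate it. This route cannot give the exponent $3/2$, because the minimax squared-error regret is at least of order $(\log n/\log\log n)^2$ even for compactly supported $G$, see Polyanskiy and Wu \cite{PW}. We use instead that classification needs the posterior mean only up to a small \emph{relative} error, and that posterior means have entropy of order at most $\sqrt{\log n}$ in this relative sense. Fitting a mixing distribution by Stein's unbiased risk estimate \cite{Stein}, or equivalently by score matching, is a known idea, see \cite{GIKL}. Perturbing $G$ in many nearly orthogonal directions is also used for the lower bounds in \cite{PW}, and the near orthogonality of distant normal components goes back to Hartigan \cite{Hartigan}.

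Section~\ref{sec:class} defines the classifiers. Section~\ref{sec:main} contains the results for general mixtures, and Section~\ref{sec:appl} treats the two-point model. After a short discussion, all proofs are given in Section~\ref{sec:proof}.

\section{The classifiers}\label{sec:class}
\textbf{Notation:} $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ denote the standard normal density, distribution function and tail. We write $|\cdot|$ for the Euclidean norm and $\ell=\sqrt{\log n}$. For a probability measure $H$ put
\begin{align*}
L_H(z)=\int e^{tz-t^2/2}\,H(dt),\qquad \eta_H=\frac{L_H'}{L_H},\qquad I(H)=\int\eta_H^2L_H\varphi .
\end{align*}
Then $Z_j$ has density $L_G\varphi$, and $\eta_G(Z_j)$ and $\eta_G'(Z_j)$ are the posterior mean and variance of $\theta_j$. If a weight vector $w\neq0$ depends only on $(Z,\theta)$, then given $(Z,\theta)$ the rule $\sgn\langle w,X\rangle$ errs with probability
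\begin{align}\label{eq:sep}
\bar\Phi(\sigma/\sqrt m),\qquad \sigma=\langle w,\theta\rangle/|w|.
\end{align}
We call $\sigma$ the separation of the rule.

\subsection{Phi-divergence thresholds}
Define $\phi_s$ by $\phi_s(1)=\phi_s'(1)=0$ and $\phi_s''(x)=x^{s-2}$, with $\phi_s(0)\in(0,\infty]$ given by the limit. As in \cite{Di,JW} let
\begin{align*}
K_s(u,v)=v\,\phi_s\Bigl(\frac uv\Bigr)+(1-v)\,\phi_s\Bigl(\frac{1-u}{1-v}\Bigr).
\end{align*}
A \emph{tail} is a set $A=[t,\infty)$ or $A=(-\infty,-t]$ with $t\ge0$, and we put $\sgn(A)=1$ or $-1$, respectively. Let $P(A)=\bar\Phi(t)$, let $Q(A)=\mathbb P(Z_1\in A)$, and let $\widehat Q(A)$ be the fraction of the $Z_j$ in $A$. The \emph{threshold classifier} $\psi_A$ uses the weights $w_j=\sgn(A)\one_A(Z_j)$ and guesses if they all vanish.

Among the tails that have an observation $Z_j$ as endpoint and satisfy $\widehat Q(A)>P(A)$, let $\widehat A_s$ maximize $K_s(\widehat Q(A),P(A))$. Set $\psi^{(s)}=\psi_{\widehat A_s}$, and guess if there is no such tail. The index $s=2$ gives Tukey's higher criticism and $s=1$ the Berk--Jones statistic. The threshold of Donoho and Jin \cite{DJ08} standardizes by the empirical frequency and is a two-sided analogue of $s=-1$.

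\subsection{A classifier with adaptive weights}\label{sec:new}
Let $a=2\ell$ and
\begin{align*}
\mathcal W=\{\eta_H: H\text{ is a probability measure on }[-5a,5a]\}.
\end{align*}
To cover unbounded $G$ we split the line into overlapping blocks. Let $\chi$ be the even function that equals $1$ on $[0,2a]$, $\cos^2(\pi(z-2a)/(4a))$ on $[2a,4a]$ and $0$ on $[4a,\infty)$. The functions $\chi_b(z)=\chi(z-6ab)$, $b\in\mathbb Z$, sum to $1$. For $w\in\mathcal W$ put
\begin{align*}
u_w(z)=\chi(z)\{w(z)^2-2zw(z)\}+2(\chi w)'(z).
\end{align*}
Let $\widehat w_b$ minimize $\sum_ju_w(Z_j-6ab)$ over $\mathcal W$. A measurable minimizer exists because the criterion is continuous on a weakly compact set of measures $H$. With an independent $\zeta\sim N(0,1)$ define
\begin{align*}
\widehat\theta_j=\sum_b\chi_b(Z_j)\{6ab+\widehat w_b(Z_j-6ab)\},\qquad
\widehat\psi=\sgn\bigl(\langle\widehat\theta,X\rangle+a^{3/2}\zeta\bigr).
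\end{align*}
The last term makes $\widehat\psi$ close to a guess when the fitted weights are small. The classifier depends neither on $G$ nor on $m$.

\section{Error probabilities for general mixtures}\label{sec:main}
Let $\mathcal G_n$ be the class of all $G$ supported on $[0,\sqrt{\log n}]$ with $G(\{0\})\ge1-n^{-1/2}$.

\begin{theorem}[Minimax regret]\label{th:main}
There are universal constants $c,C,n_0>0$ such that the following holds for $n\ge n_0$ and $1\le m\le n$.
\begin{enumerate}[(a)]
\item For every probability measure $G$ on $\R$,
\begin{align*}
R_G(\widehat\psi)-R_G^*\le C\,\frac{(\log n)^{3/4}}{\sqrt m}.
\end{align*}
\item For every classifier $\psi$,
\begin{align*}
\sup_{G\in\mathcal G_n}\{R_G(\psi)-R_G^*\}\ge c\,\min\Bigl\{1,\frac{(\log n)^{3/4}}{\sqrt m}\Bigr\}.
\end{align*}
\end{enumerate}
In particular, $\mathcal R(n,m)\to0$ if and only if $m/(\log n)^{3/2}\to\infty$. If $m/(\log n)^{3/2}\to0$, then for every sequence of classifiers $\psi_n$ there are $G_n\in\mathcal G_n$ with $R^*_{G_n}\to0$ and $\liminf R_{G_n}(\psi_n)\ge1/2$.
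\end{theorem}

\begin{remark}[Unknown centre]
Suppose that the class means are $\mu\pm\theta/\sqrt m$ with an unknown $\mu\in\R^n$ and that the training sample is balanced, with mean $\bar W$. Then $Z$ and $(X-\bar W)/\sqrt{1+1/m}$ follow \eqref{eq:model} with $m+1$ in place of $m$. This changes the conditional error $\bar\Phi(\sigma/\sqrt m)$ by $O(1/m)$, uniformly in $\sigma$. Hence (a) remains valid, even against the Bayes rule that knows both $G$ and $\mu$.
\end{remark}

For weak signals the Bayes error is governed by the single number
\begin{align*}
\Delta_n=\sqrt{nI(G)/m}.
\end{align*}

\begin{theorem}[Bayes error]\label{th:bayes}
Let $K\ge2$ and let $G$ be supported on $[-K\ell,K\ell]$. Then $|R_G^*-\bar\Phi(\Delta_n)|\le CK\ell/\sqrt m$ for $n\ge3$, with a universal constant $C$.
\end{theorem}

So for fixed $K$ and $m/\log n\to\infty$, classification is impossible if $\Delta_n\to0$, and the Bayes error vanishes if $\Delta_n\to\infty$. The classification boundary is the regime in which $\Delta_n$ is of order one.

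\begin{theorem}[Thresholds with $s\le1$]\label{th:thr}
Fix $K\ge2$ and $s\le1$. If $G$ is supported on $[-K\ell,K\ell]$ and $\Delta_n/(\log n)^3\to\infty$, then $R_G(\psi^{(s)})\to0$.
\end{theorem}

\section{Application}\label{sec:appl}
In this section $G$ is given by \eqref{eq:two} and $m=\lfloor n^\gamma\rfloor$ for a fixed $\gamma\in(0,1)$.

\subsection{Indices larger than one}
The restriction $s\le1$ in Theorem~\ref{th:thr} cannot be relaxed. For $s>1$, large signals push the threshold so far out that too few features are kept.

\begin{theorem}\label{th:fail}
Let $s>1$, $\varepsilon_n=n^{-\beta}$ with $0<\beta<1-\gamma$, and $r>s^2/(s-1)^2$. Then $\Delta_n^2\ge n^{1-\beta-\gamma}$ for large $n$, but $R_G(\psi^{(s)})\to1/2$.
\end{theorem}

\subsection{Behavior on the boundary}
In the next theorem $\varepsilon_n=n^{-\beta+o(1)}$ with $r=\beta-(1-\gamma)/2$ and $\beta<3(1-\gamma)/4$. This is the linear part of the classification boundary.

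\begin{theorem}\label{th:bound}
Let $0<r<(1-\gamma)/4$ and $\varepsilon_n=c_n\sqrt{m/n}\;\tau_n^{-1}e^{-\tau_n^2/2}$, where $\liminf c_n>0$ and $c_n=o((\log n)^{1/4})$. Then both $R_G^*$ and $R_G(\widehat\psi)$ equal $\bar\Phi(c_n)+o(1)$. On the other hand, $\liminf R_G(\psi_{A_n})\ge1/2$ for all tails $A_n$ chosen as functions of $Z$, even with knowledge of $G$. This includes $\psi^{(s)}$ for every $s\in\R$.
\end{theorem}

\section{Discussion}
The indices $s$ share one detection boundary in the models of \cite{Di}, but for classification they split at the Berk--Jones statistic. The lack of power on the boundary carries over from the tests to the threshold classifiers. In classification, however, it can be removed once $m$ dominates $(\log n)^{3/2}$.

The exponent $3/2$ has a simple interpretation. The number of signal strengths below $\sqrt{\log n}$ that the data can tell apart is of order $\sqrt{\log n}$. Not knowing the frequency of one of them costs order $\log n$ in squared separation, and the total cost must be compared with $m$.

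Our results allow arbitrary signal distributions, but they need independent normal noise with known variance. We have not optimized the power of $\log n$ in Theorem~\ref{th:thr}. We also do not address the numerical solution of the nonconvex minimization in Section~\ref{sec:new}.

\section{Proofs}\label{sec:proof}
We write $x\lesssim y$ if $x\le Cy$. Constants are universal up to and including the proof of Theorem~\ref{th:bayes}. Afterwards they may depend on the fixed parameters.

The three lemmas below hold for $n\ge3$ and any $a\ge2\ell$, with $\mathcal W$ and $\chi$ defined from $a$ as in Section~\ref{sec:new}. The event
\begin{align*}
\mathcal E=\{\max\nolimits_j|Z_j-\theta_j|\le a\}
\end{align*}
has probability at least $1-1/n$. Put $J_b=[6ab-5a,6ab+5a]$. On $\mathcal E$, $\chi_b(Z_j)>0$ implies $\theta_j\in J_b$. Let $H_b$ be the law of $\theta_1-6ab$ given $\theta_1\in J_b$, or $\delta_0$ if $G(J_b)=0$. Set
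\begin{align*}
w_b=\eta_{H_b}\in\mathcal W,\qquad \eta_{jb}=6ab+w_b(Z_j-6ab),\qquad D^2=\sum_{j,b}\chi_b(Z_j)\eta_{jb}^2 .
\end{align*}
If $G(J_b)>0$, then $\eta_{jb}=\E(\theta_j\mid Z_j,\theta_j\in J_b)$. In all cases $|\eta_{jb}|\ge a|b|$. Finally let
\begin{align*}
f_0(z)=\int_{J_0}\varphi(z-t)\,G(dt),\qquad \|w\|^2=n\int w^2\chi f_0,\qquad \bar w=|w|+w'/a .
\end{align*}
For $w\in\mathcal W$ the numbers $w(z),w'(z),w''(z)$ are the first three cumulants of a law on $[-5a,5a]$. Hence
\begin{align}\label{eq:cum}
|w|\le5a,\qquad 0\le w'\le25a^2,\qquad |w''|\le10a\,w'.
\end{align}

\begin{lemma}\label{lem:W}
\begin{enumerate}[(a)]
\item $\|\bar w\|\lesssim\|w\|$ for all $w\in\mathcal W$.
\item For $\delta\in(0,1]$ the class $\mathcal W$ can be partitioned into at most $\exp(Ca/\sqrt\delta)$ cells such that any $w,\tilde w$ in the same cell satisfy
\begin{align*}
|w-\tilde w|+|w'-\tilde w'|/a\lesssim\delta\,(\bar w+a/n)\qquad\text{on }[-4a,4a].
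\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $G(J_0)>0$. For $0<|z|\le4a$ let $z^*=z-\sgn(z)/a$. Then $\chi(z)\le\chi(z^*)$. Also $f_0(z)\le e^9f_0(z^*)$, since $|(\log f_0)'|\le9a$ on $[-4a,4a]$. By \eqref{eq:cum}, $w'(z)\le e^{10}a\,|w(z)-w(z^*)|$. Square this, integrate against $\chi f_0$, and substitute $z^*$ for $z$ on each half-line.

(b) Write $w=L'/L$ with $L=L_H/L_H(0)$. Both $L$ and $L''$ are Laplace transforms of positive measures on $[-5a,5a]$. So $\log L$ and $\log(L''/L''(0))$ are convex, $5a$-Lipschitz and zero at $0$. If $H=\delta_0$, we take the second function to be $0$. By Bronshtein's theorem \cite{Br}, the convex $1$-Lipschitz functions from $[0,1]$ to $[-1,1]$ are covered by $\exp(Cx^{-1/2})$ uniform balls of radius $x\le1$. After rescaling, each of our two functions can be specified to accuracy $\delta$ on $[-4a,4a]$ by one of $\exp(Ca/\sqrt\delta)$ choices.

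Let $z_0$ minimize $L$ on $[-4a,4a]$, and specify $z_0$ to accuracy $\delta/a$. As $L(z_0)\le1$, the numbers $L'(z_0)$ and $L''(0)$ lie in $[-25a^2,25a^2]$. Put $\kappa=\delta e^{-40a^2}/n$. Split this interval into $[-\kappa,\kappa]$ and intervals of constant sign on which the modulus varies by a factor of at most $e^\delta$. Specify the pieces that contain the two numbers. Since $\log n\le a^2$, the number of these additional choices is polynomial in $a/\delta$. All specifications together define at most $\exp(Ca/\sqrt\delta)$ cells.

For two members of one cell we have, on $[-4a,4a]$,
\begin{align}\label{eq:cell}
|\log(L/\tilde L)|\lesssim\delta,\qquad |L''-\tilde L''|\lesssim\delta L''+\kappa e^{20a^2}.
\end{align}
By the choice of $z_0$, the two terms in $L'(z)=L'(z_0)+\int_{z_0}^zL''$ never have opposite signs on $[-4a,4a]$. Comparing them with the corresponding terms for $\tilde L$ therefore gives
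\begin{align*}
|L'(z)-\tilde L'(z)|\lesssim\delta|L'(z)|+\delta L''(z_0)/a+a\kappa e^{20a^2}.
\end{align*}
If $|z-z_0|\le1/a$, then $L''(z_0)\le e^5L''(z)$. Otherwise $L''(z_0)\le e^5a|L'(z)|$. Moreover, $L\ge e^{-20a^2}$ and $L''/L=w'+w^2\le5a\bar w$. Dividing by $L$ yields $|w-\tilde w|\lesssim\delta(\bar w+a/n)$. The bound for the derivatives follows from this, \eqref{eq:cell} and $w'=L''/L-w^2$.
\end{proof}

Put $N(w)=(\|w\|^2+a^3)^{1/2}$ and $v_w(t,z)=\chi(z)\{w(z)^2-2tw(z)\}$. Let $g_w(t,z)$ denote any of the three functions $u_w(z)$, $v_w(t,z)$, $\chi(z)w(z)^2$, multiplied by $\one_{J_0}(t)$. Define
\begin{align*}
\Xi=\sup\frac{1}{N(w)}\Bigl|\sum_j\{g_w(\theta_j,Z_j)-\E g_w(\theta_j,Z_j)\}\Bigr|,
\end{align*}
where the supremum is over $w\in\mathcal W$ and the three choices of $g_w$.

\begin{lemma}\label{lem:max}
For every $G$ we have $\E\,\Xi^2\lesssim a^3$.
\end{lemma}

\begin{proof}
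We use two standard facts. Let $\mathcal F$ be a class of functions with $L^2$-norms below $\sigma_0$ and uniform norms at most $M_0$. Let $\mathcal J=\int_0^{\sigma_0}\{1+\log N_{[\,]}(x)\}^{1/2}dx$, where $N_{[\,]}$ is its $L^2$-bracketing number. Then the supremum $S$ over $\mathcal F$ of the absolute centred sums of $n$ i.i.d.\ terms satisfies
\begin{align*}
\E S\lesssim\sqrt n\,\mathcal J+M_0\mathcal J^2/\sigma_0^2,\qquad \E S^2\lesssim(\E S)^2+M_0^2 ,
\end{align*}
see Lemma 3.4.2 and Proposition A.1.6 in \cite{VW}.

Take $\mathcal F=\{g_w/N(w)\}$. Since $|\chi'|\lesssim\sqrt\chi$, we have
\begin{align*}
|g_w|\lesssim a\sqrt\chi\,\bar w\,\one_{J_0},\qquad
|g_w-g_{\tilde w}|\lesssim a\sqrt\chi\,\bigl(|w-\tilde w|+|w'-\tilde w'|/a\bigr)\one_{J_0}.
\end{align*}
By Lemma~\ref{lem:W}(a) and \eqref{eq:cum} we may take $\sigma_0=Ca/\sqrt n$ and $M_0=C\sqrt a$. Within a cell of Lemma~\ref{lem:W}(b) we have $|N(w)-N(\tilde w)|\le\|w-\tilde w\|\lesssim\delta N(w)$. For $\delta$ below a universal constant it follows that
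\begin{align*}
\Bigl|\frac{g_{\tilde w}}{N(\tilde w)}-\frac{g_w}{N(w)}\Bigr|\lesssim\frac{\delta a\sqrt\chi\,(\bar w+a/n)\one_{J_0}}{N(w)} .
\end{align*}
The right side has $L^2$-norm $\lesssim\delta\sigma_0$. Fixing one $w$ in each cell thus gives $\log N_{[\,]}(\delta\sigma_0)\lesssim a/\sqrt\delta$ for all $\delta\in(0,1]$. Hence $\mathcal J\lesssim\sigma_0\sqrt a$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:bayes}
For every $G$ we have $R_G^*\ge\E\bar\Phi(D/\sqrt m)-Ca/\sqrt m$.
\end{lemma}

\begin{proof}
We may assume $m\ge100a^2$. Given all other variables, draw independent labels $B_j$ with $\mathbb P(B_j=b)=\chi_b(Z_j)$. The event $\mathcal E'=\{\theta_j\in J_{B_j}\text{ for all }j\}$ contains $\mathcal E$. Condition on $Z$, $B$ and $\mathcal E'$. Then the $\theta_j$ are independent, and each lies in an interval of length $10a$. Their means are $\eta_j=\eta_{jB_j}$ and their variances are $\nu_j=w_{B_j}'(Z_j-6aB_j)$. Put $T=\sum_j\nu_j^2$.

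Let $\theta_j'$ be conditionally independent copies. The chi-square divergence of the conditional law of $X$ given $Y=y$ from $N(y\eta/\sqrt m,I_n)$ is
\begin{align*}
\omega=\prod_j\E\exp\{(\theta_j-\eta_j)(\theta_j'-\eta_j)/m\}-1\le e^{T/m^2}-1,
\end{align*}
because $e^x\le1+x+x^2$ for $|x|\le1$. Under the two normal laws every classifier has an error probability $p\ge p_0=\bar\Phi(|\eta|/\sqrt m)$. By the Cauchy--Schwarz inequality its true conditional error is at least $(p-\sqrt{\omega p})_+$, which is nondecreasing in $p$. So the conditional error is at least $p_0-\sqrt{2p_0T}/m$. For $T\le m^2$ this uses $\omega\le2T/m^2$, and for $T>m^2$ it is trivial.

We claim that $\E(\one_{\mathcal E'}p_0T)\lesssim a^2m$. Note that $p_0\le e^{-|\eta|^2/(2m)}$. If $B_j\ne0$, then $\nu_j\le25a|\eta_j|$, so these indices contribute at most $625a^2|\eta|^2p_0\lesssim a^2m$. For the others let $\xi_j=\one\{B_j=0,\theta_j\in J_0\}$. By independence, Lemma~\ref{lem:W}(a) and $w_0^2\le m$, their contribution is at most
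\begin{align*}
n\,\E\{\xi_1w_0'(Z_1)^2\}\bigl(\E e^{-\xi_1w_0(Z_1)^2/(2m)}\bigr)^{n-1}
\lesssim a^2\|w_0\|^2e^{-\|w_0\|^2/(8m)}\lesssim a^2m .
\end{align*}
This proves the claim, and therefore $R_G^*\ge\E p_0-1/n-Ca/\sqrt m$. Finally, $\E(|\eta|^2\mid Z)=D^2$ and $x\mapsto\bar\Phi(\sqrt x)$ is convex. Jensen's inequality and $m\le n$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Let $a=2\ell$. We compare the separation of $\widehat\psi$ with $D$. Pointwise inequalities in this proof are meant on $\mathcal E$, and $0/0=0$. Define the gain $\Gamma=|\theta|^2-|\widehat\theta-\theta|^2$ and
\begin{align*}
U_b&=\sum_j\chi_b(Z_j)\bigl\{(6ab+\widehat w_b(Z_j-6ab)-\theta_j)^2-(\eta_{jb}-\theta_j)^2\bigr\},\\
M&=\sum_{j,b}\chi_b(Z_j)\,\eta_{jb}(\theta_j-\eta_{jb})\one_{J_b}(\theta_j).
\end{align*}
Convexity of the square gives
\begin{align}\label{eq:gain}
\Gamma\ge D^2+2M-\sum_bU_b .
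\end{align}
Given $Z$, the contributions of the different $j$ to $M$ are independent and centred. Their variances sum to at most $100a^2D^2$. Thus $\E(M/D)^2\le100a^2$.

\emph{The central block.} By Stein's identity, $u_w\one_{J_0}$ and $v_w\one_{J_0}$ have the same expectation, namely $(\|w-w_0\|^2-\|w_0\|^2)/n$. Put $e_0=\|\widehat w_0-w_0\|$. The definition of $\widehat w_0$ and the identity $U_0=\sum_j(v_{\widehat w_0}-v_{w_0})(\theta_j,Z_j)$ give
\begin{align}\label{eq:basic}
e_0^2\le\Xi\,\{N(\widehat w_0)+N(w_0)\},\qquad U_0\le2\,\Xi\,\{N(\widehat w_0)+N(w_0)\}.
\end{align}
Since $N(\widehat w_0)\le N(w_0)+e_0$, the first inequality implies $e_0\le N(w_0)+2\Xi$. The third choice of $g_w$ gives $N(w_0)^2\le D^2+a^3+\Xi N(w_0)$, so $N(w_0)\le D+a^{3/2}+\Xi$. Altogether,
\begin{align}\label{eq:U0}
U_0\le6\,\Xi D+6\,\Xi a^{3/2}+10\,\Xi^2 .
\end{align}

\emph{The other blocks.} For $b\ne0$ let $n_b=\sum_j\chi_b(Z_j)$ and $\bar n_b=\E n_b$. Let $\Xi_b$ be the variable $\Xi$ for the data shifted by $-6ab$. A trivial bound and the shifted version of \eqref{eq:basic} show that
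\begin{align*}
U_b\le100a^2n_b\qquad\text{and}\qquad U_b\le4\,\Xi_b\,(25a^2\bar n_b+a^3)^{1/2}.
\end{align*}
We claim that $V_b=\one_{\mathcal E}(U_b)_+/(a\sqrt{n_b})$ satisfies $\E V_b^2\lesssim a^3$. If $\bar n_b\le a$, this follows from the first bound. Let $\bar n_b>a$. On $\{n_b\ge\bar n_b/2\}$ the second bound gives $V_b\lesssim\Xi_b$, and Lemma~\ref{lem:max} applies. The complementary event has probability at most $4/\bar n_b$ by Chebyshev's inequality, and on it $V_b^2\lesssim a^2\bar n_b$. This proves the claim. As $D^2\ge\sum_ba^2b^2n_b$, the Cauchy--Schwarz inequality yields
\begin{align}\label{eq:Ub}
\sum_{b\ne0}U_b\le D\Bigl(\sum_{b\ne0}V_b^2/b^2\Bigr)^{1/2}.
\end{align}

\emph{From gain to separation.} Put
\begin{align*}
V=a^{3/2}+6\,\Xi+2|M|/D+\Bigl(\sum_{b\ne0}V_b^2/b^2\Bigr)^{1/2}.
\end{align*}
Then $\E V^2\lesssim a^3$, and \eqref{eq:gain}, \eqref{eq:U0} and \eqref{eq:Ub} give
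\begin{align*}
\Gamma-a^3\ge D^2-VD-2V^2=(D-2V)(D+V).
\end{align*}
Let $x=(|\widehat\theta|^2+a^3)^{1/2}$. The conditional error of $\widehat\psi$ is $\bar\Phi(\widehat\sigma/\sqrt m)$, where
\begin{align*}
\widehat\sigma=\frac{\langle\widehat\theta,\theta\rangle}{x}=\frac12\Bigl(x+\frac{\Gamma-a^3}{x}\Bigr).
\end{align*}
If $D\ge2V$, then $\widehat\sigma\ge(\Gamma-a^3)^{1/2}\ge D-2V$. If $D<2V$, we use $\Gamma-a^3\ge-9V^2/4$ and $x\ge a^{3/2}$ to get $\widehat\sigma\ge-\frac98V^2a^{-3/2}$. In both cases $D-\widehat\sigma\le4V^2a^{-3/2}$. Since $\bar\Phi$ is decreasing and Lipschitz,
\begin{align*}
R_G(\widehat\psi)\le\E\bar\Phi(D/\sqrt m)+Ca^{3/2}/\sqrt m+1/n .
\end{align*}
Now apply Lemma~\ref{lem:bayes}.
\end{proof}

\begin{proof}[Proof of the remaining parts of Theorem~\ref{th:main}]
We choose $G$ at random. All $o(1)$ terms are uniform in $m$ and in the parameter $\alpha$ below.

Let $d=\lfloor\ell/10\rfloor$. For $k=1,\dots,d$ put $t_k=\ell/10+k\le\ell/5$ and $\pi_k=n^{-1/2}e^{-t_k^2/2}$. For $\alpha\in[0,1]^d$ let $H_\alpha$ have mass $\alpha_k\pi_k$ at $t_k$ and its remaining mass at $0$. Let $G_\alpha$ be the image of $H_\alpha$ under multiplication by $\sqrt{m/(m+1)}$. For large $n$ we have $G_\alpha\in\mathcal G_n$ and
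\begin{align*}
L_\alpha:=L_{H_\alpha}=1+\sum_k\alpha_kh_k\ge\frac12,\qquad h_k(z)=\pi_k(e^{t_kz-t_k^2/2}-1).
\end{align*}
Direct integration shows that $0\le\int h_kh_l\varphi\le n^{-1}e^{-(k-l)^2/2}$ and $\int h_k'h_l'\varphi=n^{-1}t_kt_le^{-(k-l)^2/2}$. Hence
\begin{align}\label{eq:gram}
\int(L_\alpha-1)^2\varphi\le3|\alpha|^2/n,\qquad I(H_\alpha)\le\ell^2|\alpha|^2/n .
\end{align}
Set
\begin{align*}
\lambda=d\min\{1,\ell^2/m\},\qquad q=q_0\min\{1,\lambda^{-3/4}\},
\end{align*}
where $q_0\le1/2$ is a small constant chosen at the end. Let the $\alpha_k$ be independent Bernoulli variables with mean $q$. Since $qd\ge q_0d^{1/4}\to\infty$, the event $\{|\alpha|^2\ge qd/2\}$ has probability $1-o(1)$.

\emph{Step 1: classifiers that do not know $\alpha$.} Given $\alpha$, let $T_1,\dots,T_n$ be i.i.d.\ with density $L_\alpha\varphi$. The marginal density of $T$ with respect to $N(0,I_n)$ is $\Lambda(x)=\E\prod_jL_\alpha(x_j)$. For $S\subset\{1,\dots,n\}$ let $\alpha^S=\E(\alpha\mid T_j,\,j\in S)$.

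Fix $k$. Let $p_0$ and $p_1$ be the densities of $T$ given the other coordinates of $\alpha$ and given $\alpha_k=0$ and $\alpha_k=1$, respectively. Conditioning on more variables increases the second moment of a conditional expectation. Therefore
\begin{align}\label{eq:post}
\E(\alpha^S_k)^2\le\E\int\frac{q^2p_1^2}{qp_1+(1-q)p_0}\le2q^2\Bigl(1+2\int h_k^2\varphi\Bigr)^n\le15q^2 .
\end{align}
As $L_\alpha$ is affine in $\alpha$, the conditional density of $T_j$ given $(T_i)_{i\in S}$, $j\notin S$, is $L_{\alpha^S}\varphi$. We use this twice. First take $S=\{1,\dots,j-1\}$, apply the chain rule for the Kullback--Leibler divergence, and bound each term by the chi-square divergence. Then take $S=\{i:i\ne j\}$, for which $\partial_j\log\Lambda(T)=(L_{\alpha^S}'/L_{\alpha^S})(T_j)$. Together with \eqref{eq:gram} and \eqref{eq:post} this gives
\begin{align}\label{eq:info}
\E\log\Lambda(T)\lesssim q^2d,\qquad \E|\nabla\log\Lambda(T)|^2\lesssim q^2d\,\ell^2 .
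\end{align}

Let $P_u$ have the density $\Lambda(z\cos u+x\sin u)$ with respect to the standard normal law of $(z,x)\in\R^{2n}$. The marginal law of $(Z,X)$ given $Y=\pm1$ is $P_{\pm u_0}$ with $u_0=\arctan(m^{-1/2})$. By \eqref{eq:info} and Pinsker's inequality, both laws are within total variation distance $Cq\sqrt d$ of the standard normal law.

For a second bound, differentiate the density in $u$. The derivative is the inner product of $\nabla\Lambda(z\cos u+x\sin u)$ with $x\cos u-z\sin u$. Under the reference law the latter vector is standard normal and independent of the former. So the derivative has $L^1$-norm at most $\E|\nabla\log\Lambda(T)|\lesssim q\sqrt d\,\ell$. We integrate over $|u|\le u_0\le m^{-1/2}$.

The two bounds show that the total variation distance between $P_{u_0}$ and $P_{-u_0}$ is $\lesssim q\sqrt\lambda$. Hence every classifier satisfies
\begin{align}\label{eq:adapt}
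\E R_{G_\alpha}(\psi)\ge\tfrac12-C_1q\sqrt\lambda .
\end{align}

\emph{Step 2: the Bayes rule.} We show that, for $\alpha\in\{0,1\}^d$ with $|\alpha|^2\ge qd/2$,
\begin{align}\label{eq:oracle}
\tfrac12-R^*_{G_\alpha}\ge(1-o(1))\bigl\{\Phi(c_1\sqrt{q\lambda})-\tfrac12\bigr\}
\end{align}
with a universal $c_1>0$. For numbers $s_k\in[0,\ell/5]$ put $F(z)=\sum_k\alpha_k\pi_ke^{s_kz-s_k^2/2}$. Its $L^5(\varphi)$-norm is at most $dn^{-1/2+2/25}\le n^{-2/5}$ for large $n$. Thus
\begin{align}\label{eq:mom}
n\int F^i\varphi\le n^{-1/5},\qquad i=3,4,5 .
\end{align}

First let $m\ge\ell^2$ and take $s_k=t_k\sqrt{m/(m+1)}$, so that $t_k^2-s_k^2\le1$. We use the weights $g(Z_j)$ with $g=F'$. Note that $0\le g\le\ell F$ and $L_{G_\alpha}\le1+F$. Keeping only diagonal terms gives
\begin{align*}
B:=n\int g^2\varphi\ge\sum_k\alpha_ks_k^2e^{s_k^2-t_k^2}\gtrsim\ell^2qd .
\end{align*}
The sum $\sum_j\theta_jg(Z_j)$ has mean $B$ and variance at most $n\ell^4\int F^3\varphi=o(1)$. By \eqref{eq:mom}, the sum $\sum_jg(Z_j)^2$ has mean at most $B+o(1)$ and variance $o(1)$. So the separation in \eqref{eq:sep} exceeds $\sqrt B/2$ with probability $1-o(1)$. It is never negative, since $g\geq0$ and $\theta_j\ge0$. This gives \eqref{eq:oracle}.

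Now let $m<\ell^2$ and take $s_k=t_k$. Given $Y=\pm1$, the pair $(Z_j,X_j)$ has density $L_\pm=L_\alpha(z\cos u_0\pm x\sin u_0)$ with respect to $N(0,I_2)$. Define $F_\pm$ in the same way, and write $\E_0$ for integration under $N(0,I_2)$. Since $1-\cos2u_0=2/(m+1)\ge\ell^{-2}$,
\begin{align*}
n\E_0(F_+-F_-)^2=2n\sum_{k,l}\alpha_k\alpha_l\pi_k\pi_l\bigl(e^{t_kt_l}-e^{t_kt_l\cos2u_0}\bigr)\gtrsim|\alpha|^2 .
\end{align*}
Moreover,
\begin{align*}
(\sqrt{L_+}-\sqrt{L_-})^2\ge\frac{(F_+-F_-)^2}{2(2+F_++F_-)}\ge\tfrac14(F_+-F_-)^2(1-F_+-F_-).
\end{align*}
By \eqref{eq:mom}, $n\E_0(\sqrt{L_+}-\sqrt{L_-})^2\to\infty$. The Hellinger affinity of the two product laws therefore tends to $0$. So $R^*_{G_\alpha}=o(1)$, and \eqref{eq:oracle} holds again.

\emph{Step 3: conclusion.} Since $R^*_{G_\alpha}\le1/2$ for every $\alpha$, \eqref{eq:adapt} and \eqref{eq:oracle} imply
\begin{align*}
\E\{R_{G_\alpha}(\psi)-R_{G_\alpha}^*\}\ge(1-o(1))\bigl\{\Phi(c_1\sqrt{q\lambda})-\tfrac12\bigr\}-C_1q\sqrt\lambda .
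\end{align*}
Put $\lambda_1=\min\{1,\lambda\}$, which is of the order $\min\{1,\ell^3/m\}$. We have $q\lambda\ge q_0\lambda_1$ and $q\sqrt\lambda\le q_0\sqrt{\lambda_1}$. For large $n$ the right side is thus at least $(c_2\sqrt{q_0}-C_1q_0)\sqrt{\lambda_1}$ with a universal $c_2>0$. A small $q_0$ gives (b).

If $m/\ell^3\to0$, then $\lambda\to\infty$, so $q\lambda\to\infty$ and $q\sqrt\lambda\to0$. By \eqref{eq:adapt}, some $\alpha$ with $|\alpha|^2\ge qd/2$ satisfies $R_{G_\alpha}(\psi_n)\ge1/2-o(1)$. By \eqref{eq:oracle}, $R^*_{G_\alpha}\to0$ for this $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bayes}]
The case $G=\delta_0$ is trivial. Otherwise take $a=K\ell$ and $\eta=(\eta_G(Z_j))_{j\le n}$. The variable $|\eta|^2$ has mean $nI(G)$ and variance at most $a^2nI(G)$. Hence $\E\bigl||\eta|-\sqrt{nI(G)}\bigr|\le a$. On $\mathcal E$ all $|Z_j|\le2a$, so $D=|\eta|$. Lemma~\ref{lem:bayes} now gives the lower bound for $R_G^*$.

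The rule $\sgn\langle\eta,X\rangle$ has separation $|\eta|+\langle\eta,\theta-\eta\rangle/|\eta|$. Given $Z$, the second term has second moment at most $a^2$. With \eqref{eq:sep} this gives the upper bound.
\end{proof}

The remaining proofs use a uniform bound over tails. Suppose that $G$ is supported on $[-K\ell,K\ell]$. Put $S(A)=\sgn(A)\E\{\theta_1\one_A(Z_1)\}$, and let $\sigma_A$ be the separation of $\psi_A$, with $\sigma_A=0$ if no feature is selected. With probability tending to one, $\max_j|Z_j|\le(K+2)\ell$ and, for all tails $A$,
\begin{equation}\label{eq:conc}
\begin{split}
\Bigl|\sqrt{n\widehat Q(A)}-\sqrt{nQ(A)}\Bigr|&\lesssim\ell,\\
\Bigl|\sgn(A)\sum_j\theta_j\one_A(Z_j)-nS(A)\Bigr|&\lesssim\ell^2\bigl(\sqrt{nQ(A)}+\ell\bigr).
\end{split}
\end{equation}
To see this, apply Bernstein's inequality to $\one_A(Z_j)$ and to the positive and negative parts of $\theta_j\one_A(Z_j)$, for the half-lines $A$ with $nQ(A)\in\{1,\dots,n\}$. A union bound and monotonicity in $A$ then give \eqref{eq:conc}.

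\begin{proof}[Proof of Theorem~\ref{th:thr}]
Write $L=L_G$ and $\delta(A)=\sqrt{nQ(A)}-\sqrt{nP(A)}$. Define $\widehat\delta(A)$ in the same way with $\widehat Q$, and let $\delta^*=\sup_A\delta(A)\ge0$.

\emph{Step 1: some tail has a large excess.} The function $\log L$ is convex, and its derivative $\eta_G$ is bounded by $K\ell$. Therefore
\begin{align*}
\eta_G(z)^2\lesssim\ell^2\sum_{i=-1}^1\min\{1,\log^2L(z+i/\ell)\}.
\end{align*}
For $|z|\le(K+2)\ell$ the density $L\varphi$ changes by a bounded factor under a shift by $1/\ell$. The other $z$ have $Q$-probability at most $n^{-2}$. As $x\min\{1,\log^2x\}\lesssim(\sqrt x-1)^2$, we obtain
\begin{align}\label{eq:IH}
I(G)\lesssim\ell^2\int(\sqrt L-1)^2\varphi+\ell^2n^{-2}.
\end{align}
Since $L$ is convex and $L(0)\le1$, the set $\{L\ge1+x\}$ consists of at most two tails for $x>0$. Each of them satisfies $Q(A)\ge(1+x)P(A)$. So $nQ(L\ge1+x)\lesssim(\delta^*/x)^2$ for $0<x\le1$, and
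\begin{align*}
n\int_{\{L\ge1\}}(\sqrt L-1)^2\varphi\le1+\int_{n^{-1/2}}^12x\,nQ(L\ge1+x)\,dx\lesssim1+(\ell\delta^*)^2 .
\end{align*}
Next, $\int|L-1|\varphi=2(Q-P)(L>1)\le8\delta^*/\sqrt n$. The value and the slope at $0$ of a convex function are bounded by a multiple of its $L^1(\varphi)$-norm. The tangent at $0$ thus gives $(1-L(z))_+\lesssim(1+|z|)\delta^*/\sqrt n$, and so $n\int_{\{L<1\}}(\sqrt L-1)^2\varphi\lesssim(\delta^*)^2$. Now \eqref{eq:IH} yields $nI(G)\lesssim\ell^4(\delta^*)^2+\ell^2$. Because $\Delta_n/\ell^6\to\infty$, we conclude that $\delta^*\gtrsim\Delta_n\sqrt m/\ell^2$.

\emph{Step 2: the selected tail has a large excess.} Let $v<u$, $0<v\le1/2$ and $s\le1$. For $x\ge1$ we have $(\sqrt x-1)^2\lesssim\phi_s(x)\le\phi_1(x)\lesssim(\sqrt x-1)^2(1+\log x)$. On $[1/4,1]$ we have $\phi_s(x)\lesssim(1-x)^2$. Hence
\begin{align*}
K_s(u,v)&\gtrsim(\sqrt u-\sqrt v)^2,\\
K_s(u,v)&\lesssim(\sqrt u-\sqrt v)^2\log(1/v)\qquad\text{if }u\le3/4 .
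\end{align*}
We work on the event \eqref{eq:conc}, where $\log(1/P(\widehat A_s))\lesssim\ell^2$. Shrinking a tail until its endpoint is an observation does not decrease $\widehat\delta$. If $\widehat Q(\widehat A_s)\le3/4$, the two bounds therefore give $\widehat\delta(\widehat A_s)\gtrsim\sup_A\widehat\delta(A)/\ell$. Otherwise $\widehat\delta(\widehat A_s)\gtrsim\sqrt n$, and the same inequality holds. By Step 1 and \eqref{eq:conc},
\begin{align*}
\delta(\widehat A_s)\gtrsim\Delta_n\sqrt m/\ell^3 .
\end{align*}
In particular $nQ(\widehat A_s)/\ell^2\to\infty$ and $\widehat Q(\widehat A_s)/Q(\widehat A_s)\to1$.

\emph{Step 3: excess implies separation.} By symmetry consider $A=[t,\infty)$. The function $k(x)=\bar\Phi(t-x)/\bar\Phi(t)$ is log-concave with $k(0)=1$ and $k'(0)=h:=\varphi(t)/\bar\Phi(t)\le t+1$. So $hx\ge\log k(x)$, and
\begin{align*}
hxk(x)\ge k(x)\log k(x)\ge k(x)-1\qquad\text{for all }x\in\R .
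\end{align*}
Integrating with respect to $G$ gives $hS(A)\ge Q(A)-P(A)$. With \eqref{eq:conc} and Step 2 we obtain
\begin{align*}
\sigma_{\widehat A_s}\ge c\,\delta(\widehat A_s)/\ell-C\ell^2\ge c'\Delta_n\sqrt m/\ell^4-C\ell^2 .
\end{align*}
Hence $\sigma_{\widehat A_s}/\sqrt m\to\infty$ in probability, and \eqref{eq:sep} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fail}]
For $A=[\tau_n,\infty)$ the Cauchy--Schwarz inequality and $r>1>\beta$ give $I(G)\ge S(A)^2/Q(A)\gtrsim\varepsilon_n\tau_n^2$. This proves the bound for $\Delta_n$.

For $s>1$, $v<u$ and $v\le1/2$ we have $K_s(u,v)\lesssim u^sv^{1-s}$. The reverse inequality holds up to a constant if $u\ge2v$. By Daniels' theorem \cite{SW}, the ratio of a uniform empirical distribution function to the identity exceeds $x\geq1$ somewhere with probability $1/x$. So with probability tending to one, $\widehat Q(A)\le\ell\,Q(A)$ for all tails $A$. We work on this event.

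Put $A_y=[\tau_n+y\sqrt{2\log n},\infty)$ and $e(y)=(s-1)(\sqrt r+y)^2-s(\beta+y^2)$. By the assumption on $r$, the function $e$ is positive and strictly increasing on $[0,1]$. Choose $\sqrt{1-\beta-\gamma}<y_1<y_2<\sqrt{1-\beta}$.

For lower tails $Q\le P$, so their criterion is $O(\ell^s)$. For an upper tail $[t,\infty)\supset A_{y_1}$ the criterion is at most
\begin{align*}
C\ell^s\bigl\{1+\varepsilon_n^s\bar\Phi(t-\tau_n)^s\bar\Phi(t)^{1-s}\bigr\}\le n^{e(y_1)+o(1)} .
\end{align*}
On the other hand, $nQ(A_{y_2})=n^{1-\beta-y_2^2+o(1)}\to\infty$ and $Q(A_{y_2})/P(A_{y_2})\to\infty$. Thus, with probability tending to one, the tail starting at the smallest observation in $A_{y_2}$ has a criterion of at least $n^{e(y_2)-o(1)}$. It follows that $\widehat A_s\subset A_{y_1}$, and then
\begin{align*}
\sigma_{\widehat A_s}^2\le\tau_n^2\,n\widehat Q(A_{y_1})\le n^{1-\beta-y_1^2+o(1)}=o(m).
\end{align*}
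The claim follows from \eqref{eq:sep}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bound}]
Write $\tau=\tau_n$. Completing the square gives
\begin{align*}
I(G)=\varepsilon_n^2\tau^2e^{\tau^2}\int\frac{\varphi(x)}{1-\varepsilon_n+\varepsilon_ne^{3\tau^2/2+\tau x}}\,dx .
\end{align*}
Here $\varepsilon_ne^{3\tau^2/2}=n^{2r-(1-\gamma)/2+o(1)}$ tends to $0$ at a polynomial rate. By dominated convergence the integral tends to $1$, so $\Delta_n/c_n\to1$. Theorems~\ref{th:bayes} and \ref{th:main}(a) give the first assertion.

For the second, we use $\bar\Phi(t)\ge\varphi(t)/(t+1)$ and $\varphi(t-\tau)^2/\varphi(t)=e^{\tau^2}\varphi(t-2\tau)$. For $t\ge3\tau/2$ the bound $\bar\Phi(t-\tau)\le\varphi(t-\tau)/(t-\tau)$ shows that $\bar\Phi(t-\tau)^2/\bar\Phi(t)\lesssim e^{\tau^2}/\tau$. For $0\le t\le3\tau/2$ the same ratio is $O(\tau e^{7\tau^2/8})$. Upper tails satisfy $Q(A)\ge P(A)$, so uniformly over them
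\begin{align*}
nS(A)^2/Q(A)\lesssim n\varepsilon_n^2\tau e^{\tau^2}=c_n^2m/\tau=o(m).
\end{align*}
Consider the event \eqref{eq:conc} and a large constant $C_2$. If $nQ(A)\ge C_2\ell^2$, then $\sigma_A\lesssim\{nS(A)^2/Q(A)\}^{1/2}+\ell^2$. Otherwise $\sigma_A\le\tau\{n\widehat Q(A)\}^{1/2}\lesssim\ell^2$. Lower tails have $\sigma_A\le0$. Hence $\sup_A\sigma_A\le o(\sqrt m)$ with probability tending to one, and \eqref{eq:sep} gives the result.
\end{proof}

\end{document}
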